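# How much of the gap do $t$ corner relaxations close? Bounds for the stable set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Michini and Nannicini computed bounds given by corner relaxations and by the split closure for the edge formulation of the unweighted stable set problem, under matching or clique partition hypotheses. We give guarantees that need no such hypotheses. Add to the LP relaxation all corner cuts from $t$ well chosen optimal bases. On graphs with at most $n$ vertices, the worst-case fraction of the integrality gap closed is $\Theta(t/\sqrt n)$ if $t\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, and $\Theta(1/\log n)$ if $t\ge\sqrt n$. The latter is also the worst case for the whole split closure. For the remaining $t$, our upper and lower bounds differ by a factor $O(\log n/\log\log n)$. Bases with these guarantees can be found in polynomial time. We also determine all the bounds that a single optimal corner relaxation can give.

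*Keywords:* Stable set, corner relaxation, split closure, degeneracy

## 1. Motivation

Given a basis of the Linear Programming (LP) relaxation of an integer program, Gomory's corner relaxation [1] keeps integrality and discards the sign constraints on the basic variables. Many general purpose cuts are valid for it. When the LP is degenerate, there can be many optimal bases, and hence many corner relaxations to choose from. Fischetti and Monaci [2] measured the strength of these relaxations experimentally, and Dash and Goycoolea [3] generated cuts from several bases.

Cornuéjols, Michini and Nannicini [4] analyzed the edge formulation of the stable set problem. Suppose for the moment that the all-$\frac12$ vector is an optimal vertex of the LP, on a graph with $n$ vertices. Their results include the following.

- If the graph is connected and has a matching of size $\lfloor n/2\rfloor$, some optimal corner relaxation has value $\lfloor n/2\rfloor$.
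- If the vertices can be partitioned into cliques of size at least 3, the intersection of all corner relaxations has value $n/3$. If these cliques are triangles, one optimal basis already gives this value.
- Intersecting an optimal corner relaxation with the LP lowers its value by at most $n/8$.

They also showed that the strict corner relaxation, which discards the sign constraints of the positive variables only, gives the integer optimum. These results suggest that one should use several bases. They do not say how many are needed, or what can be gained on an arbitrary graph.

In this paper we bound from below, for every graph and every $t$, the fraction of the integrality gap closed by $t$ optimal bases. In the worst case, one basis together with the LP closes a fraction of order $1/\sqrt n$. This fraction grows linearly in $t$ up to $t=n^{1/2-\varepsilon}$. With $\lceil\sqrt n\rceil$ bases it has order $1/\log n$, and using all bases does not improve this order. We also remove the hypotheses from the first result above, and show that four bases suffice in the second.

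The closest result on packing that we know is due to Kawarabayashi and Reed [5]: the LP for packing disjoint odd cycles has integrality gap $\Theta(\sqrt n)$. It does not answer our question. Disjoint odd cycles need not lower the stable set bound at all, the cycles we use must occur in optimal bases, and our comparison is with the integer optimum. The other tools we borrow are credited where they are used.

## 2. Main results

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. Write $\alpha$ for the stability number and $\nu$ for the matching number. The LP relaxation of the edge formulation is

$$z_{\rm LP}=\max\{\mathbf 1^Tx:\ x_u+x_v+y_{uv}=1\ \ \forall\, uv\in E,\ \ x\ge0,\ y\ge0\}.\tag{LP}$$

We regard the slacks $y$ as functions of $x$ and work in $\mathbb R^V$. The feasible set is denoted by $LP(G)$, and the integrality gap by
$$\Delta=z_{\rm LP}-\alpha(G).$$

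For a basis $B$ of (LP), $\operatorname{corner}(B)$ is the convex hull of the integer vectors at which all nonbasic variables are nonnegative. Let $z_{\operatorname{corner}(B)}$ be the maximum of $\mathbf 1^Tx$ over it. Let $z_{\rm int}$ be the maximum over the intersection of the corner relaxations of all bases. This intersection is the split closure of (LP) [6].

Fix an optimal vertex $x^*$ of (LP). Its entries lie in $\{0,\frac12,1\}$ [7]. Let $p$ be the number of entries equal to 1, let $Q=\{v:x^*_v=\frac12\}$, and let $q=|Q|$. Then $z_{\rm LP}=p+q/2$. We assume $q>0$, since otherwise $\Delta=0$. Let $\mathcal B^*$ be the set of optimal (primal and dual feasible) bases whose basic solution is $x^*$. For an integer $t\ge1$, define

$$z_t=\min_{B_1,\dots,B_t\in\mathcal B^*}\ \max\Big\{\mathbf 1^Tx:\ x\in LP(G)\cap\bigcap_{j=1}^t\operatorname{corner}(B_j)\Big\}.$$

Define $\hat z_t$ in the same way, with $LP(G)$ left out. Thus
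$$\alpha(G)\le z_{\rm int}\le z_t\le\hat z_t\le z_{\rm LP}.$$
Finally, put

$$\varphi(\theta)=\theta\Big(1+\ln\frac1\theta\Big)\quad(0<\theta\le1),\qquad \psi(t,q)=\frac{\varphi(\min\{1,t/\sqrt q\})}{\ln(3q)}.$$

Note that $\psi(t,q)\ge\varepsilon t/\sqrt q$ if $t\le q^{1/2-\varepsilon}$, and $\psi(t,q)=1/\ln(3q)$ if $t\ge\sqrt q$.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for every $G$ and $x^*$,*

1. $z_{\rm LP}-z_t\ge c\,\psi(t,q)\,\Delta$ *for all $t\ge1$;*
2. $z_{\rm LP}-\hat z_t\ge c\,\psi(t,q)\,\Delta$ *for all $t\ge2$.*

*Bases achieving these inequalities can be found in polynomial time.*

The restriction $t\ge2$ is necessary, since $K_4$ has $\Delta=1$ and $\hat z_1=z_{\rm LP}$.

To discuss tightness, let $\rho(t,n)$ be the minimum of $(z_{\rm LP}-z_t)/\Delta$ over all graphs with at most $n$ vertices and $\Delta>0$, and over all choices of $x^*$.

**Theorem 2.2.** *For all sufficiently large $n$ and all $t\ge1$,*
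$$c\,\psi(t,n)\le\rho(t,n)\le\min\Big\{\frac{8t}{\sqrt n},\ \frac{12}{\ln n}\Big\}.$$
*In particular, for fixed $\varepsilon>0$,*
$$\rho(t,n)=\Theta(t/\sqrt n)\ \text{ if } t\le n^{1/2-\varepsilon},\qquad \rho(t,n)=\Theta(1/\log n)\ \text{ if } t\ge\sqrt n.$$
*The same holds for $\hat z_t$ when $t\ge2$. The worst-case fraction closed by the split closure is $\Theta(1/\log n)$.*

We do not determine the exact order of $\rho$ between these two ranges. The ratio of the two bounds is always $O(\log n/\log\log n)$, as one sees by separating the cases $t\le\sqrt n/\ln n$ and $t>\sqrt n/\ln n$.

A *factor* is a spanning subgraph $F$ of $G[Q]$ whose components are single edges, called its *isolated edges*, and odd cycles. Let $k(F)$ be its number of cycles, and let $\kappa$ be the maximum of $k(F)$ over all factors.

**Theorem 2.3.** *The values $z_{\operatorname{corner}(B)}$, $B\in\mathcal B^*$, are exactly the integers from $p+(q-\kappa)/2$ to $p+\nu(G[Q])$.*

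This contains [4, Theorem 2.1], where $\nu(G[Q])=\lfloor q/2\rfloor$, and the second statement of [4, Theorem 2.3], where $\kappa=q/3$. The first statement of the latter is strengthened as follows.

**Theorem 2.4.** *If $Q$ has a partition into cliques of size at least 3, then $\hat z_4=z_{\rm int}=p+q/3$. Three bases do not always suffice, even together with $LP(G)$.*

## 3. Description of the corner polyhedra and of the optimal bases

Through its nonbasic variables, a basis corresponds to $n$ linearly independent constraints among $x_u+x_v\le1$ and $-x_v\le0$. It belongs to $\mathcal B^*$ exactly when these constraints are tight at $x^*$ and $\mathbf 1$ is a nonnegative combination of their normals. Since $x^*$ is an optimal vertex, $\mathcal B^*\ne\emptyset$.

Let $G_B$ be the spanning subgraph of $G$ formed by the edges $e$ with $y_e$ nonbasic. We identify subgraphs with their edge sets when convenient, and write $y(J)=\sum_{e\in J}y_e$. The *odd cycle inequality* of an odd cycle $C$ is $y(C)\ge1$, or equivalently $x(V(C))\le(|C|-1)/2$.

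**Theorem 3.1** (Campêlo and Cornuéjols [6]; see also [4, Section 3]). *For every basis $B$, each component of $G_B$ has at most one cycle, and this cycle is odd. The polyhedron $\operatorname{corner}(B)$ is defined by nonnegativity of the nonbasic variables and the odd cycle inequalities of the cycles of $G_B$. The intersection of all these polyhedra consists of the points of $LP(G)$ that satisfy all odd cycle inequalities.*

For a factor $F$, put $f^F_e=1$ on its isolated edges and $f^F_e=\frac12$ on the edges of its cycles.

**Lemma 3.1.**

*(i) If $B\in\mathcal B^*$, then $G_B$ contains a factor.*

*(ii) Let $J\subseteq G[Q]$ contain a factor. Suppose each component of $J$ has at most one cycle, and this cycle is odd. Then $J\subseteq G_B$ for some $B\in\mathcal B^*$.*

*(iii) For every $B\in\mathcal B^*$, every $x\in\operatorname{corner}(B)$ and every factor $F$,*
$$z_{\rm LP}-\mathbf 1^Tx\ \ge\ \frac q2-x(Q)\ =\ \sum_{e\in F}f^F_ey_e.\tag{1}$$

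*Proof.* A constraint tight at $x^*$ either comes from an edge of $G[Q]$ or involves only vertices outside $Q$. A basis at $x^*$ therefore consists of $q$ independent constraints of the first kind and $n-q$ of the second. Optimality is a separate condition on each part.

Let $B\in\mathcal B^*$. The multipliers of its first part are nonnegative edge weights that sum to 1 at each vertex of $Q$. In their support, an edge with an end of degree one has weight 1, so it forms a component. Every other component has minimum degree at least two, and is an odd cycle by Theorem 3.1. This proves (i).

The multipliers of the second part show that $x(V\setminus Q)\le p$ on $\operatorname{corner}(B)$. The equality in (1) holds because $f^F$ sums to 1 at each vertex of $Q$. This proves (iii).

For (ii), the incidence vectors of the edges of $J$ are linearly independent. Indeed, a dependence vanishes on pendant edges, which can be removed one at a time, and it cannot alternate in sign around an odd cycle. Extend these vectors to $q$ independent constraints of the first kind, and add the second part of any basis in $\mathcal B^*$. The resulting basis is optimal, with multipliers $f^F$ on its first part for a factor $F\subseteq J$. $\square$

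## 4. Optimizing over one corner relaxation

The first lemma is a form of [4, Theorem 5.1].

**Lemma 4.1.** *If $B\in\mathcal B^*$ and $F\subseteq G_B$ is a factor, then $z_{\operatorname{corner}(B)}=z_{\rm LP}-k(F)/2$.*

*Proof.* The upper bound follows from (1) and Theorem 3.1.

All cycles of $G_B$ lie in $G[Q]$, since they are odd and their edges are tight at $x^*$. Choose one edge on each of them, taking an edge outside $F$ if the cycle is not a cycle of $F$. Set the chosen slacks to 1 and all other nonbasic variables to 0. The resulting point is in $\operatorname{corner}(B)$ and agrees with $x^*$ outside $Q$. By the equality in (1), its value is $z_{\rm LP}-k(F)/2$. $\square$

Let $d=q-2\nu(G[Q])$. A maximum matching of a factor $F$ contains all its isolated edges and misses one vertex on each cycle. Hence $k(F)\ge d$ and $k(F)\equiv d\pmod 2$. The following exchange, and its consequence that some factor has $d$ cycles, are classical; see Uhry [8] and Balas [9].

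**Lemma 4.2.** *Let $N$ be a maximum matching of a factor $F$. If an $N$-alternating path of $G[Q]$ meets two cycles of $F$, then some factor has $k(F)-2$ cycles. Such a path exists whenever $k(F)>d$.*

*Proof.* Take a shortest subpath $R$ with ends on different cycles of $F$. No inner vertex of $R$ lies on a cycle of $F$. Each inner vertex is therefore incident with an edge of $R$ that is an isolated edge of $F$, and the other end of this edge is also an inner vertex. So $R$ has odd length, and its second, fourth, … edges are isolated edges of $F$.

Replace these edges by the other edges of $R$. Replace each of the two cycles by a perfect matching of its vertices outside $R$. This gives the required factor.

If $k(F)>d$, then $N$ is not a maximum matching of $G[Q]$. An augmenting path then joins the missed vertices of two cycles. $\square$

The values of $k(F)$ are thus $d,d+2,\dots,\kappa$. With Lemmas 3.1 and 4.1, this proves Theorem 2.3.

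For the next two sections, fix a factor $F_0$ with $d$ cycles, all chordless. Such a factor exists, because an odd cycle with a chord can be replaced by a shorter odd cycle and isolated edges on the same vertices. By Lemma 4.2, no edge joins two cycles of $F_0$. Hence
$$\text{every edge of } G[Q] \text{ outside } F_0 \text{ meets an isolated edge of } F_0.\tag{2}$$
Fix also a maximum matching $M$ of $F_0$.

## 5. Properties of the integrality gap

In this section we show that a large gap forces many light subgraphs on which one odd cycle inequality lowers the bound.

For $N\subseteq M$, put $\tau(N)=|N|-\alpha(G[V(N)])$. This is a nonnegative integer, and deleting an edge from $N$ lowers it by 0 or 1. Write $\tau=\tau(M)$. The $p$ vertices with $x^*_v=1$ can be added to any stable set of $G[Q]$. Since $q/2=|M|+d/2$, it follows that
$$\Delta\le\tau+d/2.\tag{3}$$

For $v\in V(M)$, let $\bar v$ be its mate in $M$. The digraph $D(N)$ has vertex set $V(N)$, with an arc $u\to v$ whenever $u\ne v$ and $u\bar v\in E$. We say that this arc *comes from* the edge $u\bar v$. The same edge gives the arc $\bar v\to\bar u$. Every directed walk thus has a *mirror image*, obtained by reversing it and replacing each vertex by its mate. This is the implication digraph [10] used in the known reduction of the problem to 2-SAT deletion; see [11].

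**Definition 5.1.** A *flower at $a$* is a path $\bar u_0u_0\bar u_1u_1\cdots\bar u_ju_j$ of $G[V(M)]$ with $u_0=a$, together with an edge $u_ju_i$, where $i<j$. Its unique cycle is odd, and $u_i$ is the *base* of that cycle. A *posy* is the union of a flower at some vertex $a$ and a flower at $\bar a$. The two flowers may overlap.

Such configurations go back to the characterization of König–Egerváry graphs by Deming [12] and Sterboul [13].

A flower at $a$ gives the directed path
$$u_0\to\cdots\to u_j\to\bar u_i\to\cdots\to\bar u_0\tag{4}$$
from $a$ to $\bar a$. Conversely, any directed path from $a$ to $\bar a$ gives a flower at $a$: follow it until it first reaches the mate of an earlier vertex.

**Lemma 5.1.** *Let $H$ be a posy.*

*(i) Each edge of $H\cap M$ meets at most six other edges of $H$.*

*(ii) For every $v\in V(H)$, $H$ contains a flower at $v$.*

*(iii) If $x$ satisfies $y_e\ge0$ for all $e\in H$ and the inequality of some odd cycle of $H$, then $y(H\cap M)\ge1/5$.*

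*Proof.* In a flower, a matching edge meets at most three other edges. This gives (i).

The paths (4) of the two flowers form a closed walk through $a$ and $\bar a$. This walk and its mirror image together form a strongly connected digraph on $V(H)$ whose arcs come from edges of $H$. A path from $v$ to $\bar v$ in this digraph gives (ii).

For an arc $u\to v$ we have $x_v-x_u=y_{u\bar v}-y_{v\bar v}$. Summing along the closed walk gives $\sum y_{u\bar v}=\sum y_{v\bar v}$. Each edge of $H\setminus M$ occurs on the left, and each edge of $H\cap M$ occurs at most four times on the right. Hence $1\le y(H)\le5\,y(H\cap M)$. $\square$

Now fix lengths $w(e)\ge1$ on the edges of $M$, with $w(M)\le q$, and put $w(v)=w(v\bar v)$. The length of a directed path is the sum of $w$ over its vertices, ends included. Mirror images have equal lengths. Let $\operatorname{dist}_N$ be the resulting distance in $D(N)$, possibly infinite, and define
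$$\delta_N(u)=\operatorname{dist}_N(u,\bar u),\qquad \ell(N)=\min_{u\in V(N)}\max\{\delta_N(u),\delta_N(\bar u)\},$$
with $\ell(\emptyset)=\infty$. Deleting edges from $N$ cannot decrease $\ell(N)$.

For $s\in V(N)$ and $r\ge0$, define a ball and its boundary by
$$U(s,r)=\{u:\operatorname{dist}_N(s,u)\le r\},$$
$$\partial(s,r)=\{u:\operatorname{dist}_N(s,u)-w(u)\le r<\operatorname{dist}_N(s,u)\}.$$
Let $N(s,r)$ be the set of edges of $N$ that meet $U(s,r)\cup\partial(s,r)$. It always contains $s\bar s$.

A vertex $u$ lies in $\partial(s,r')$ for a set of radii $r'$ of measure at most $w(u)$. If one of these radii is at most $r$, then $u\bar u\in N(s,r)$. Therefore
$$\int_0^r|\partial(s,r')|\,dr'\le2\,w(N(s,r))\le2q.\tag{5}$$

**Lemma 5.2.** *If $2r<\delta_N(s)$, then every $N'\subseteq N$ satisfies*
$$\tau(N')\le\tau(N'\setminus N(s,r))+|\partial(s,r)|.$$

*Proof.* Write $U=U(s,r)$ and $\partial=\partial(s,r)$. Suppose $u,v\in U$ are adjacent in $G$. Then $u=\bar v$ or $u\to\bar v$. A shortest path from $s$ to $u$, followed by the mirror image of a shortest path from $s$ to $v$, gives $\delta_N(s)\le2r$. This is a contradiction, so $U$ is stable.

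If $u\in U$ has a neighbor $v\in V(N)$, then again $u=\bar v$ or $u\to\bar v$, and so $\bar v\in U\cup\partial$. Thus $U$ has no neighbor in $V(N'')$, where $N''=N'\setminus N(s,r)$. We can therefore add $U\cap V(N')$ to any stable set of $G[V(N'')]$. The claim follows because $|N'|-|N''|\le|U\cap V(N')|+|\partial|$. $\square$

The next lemma uses the region growing method of Leighton and Rao [14] and Garg, Vazirani and Yannakakis [15]. Related arguments appear in [16] for directed multicuts and 2-SAT deletion, and in [17] for graphs without short odd cycles.

**Lemma 5.3.** *If $\ell(N)>L>0$, then $\tau(N)\le6\,w(N)\ln(3q)/L$.*

*Proof.* We use induction on $|N|$, the empty case being trivial. Choose $s$ with $\delta_N(s)>L$, and put $g(r)=1+\int_0^r|\partial(s,r')|\,dr'$. By (5), $g(r)\le3w(N(s,r))\le3q$. Hence
$$\int_0^{L/2}\frac{|\partial(s,r)|}{g(r)}\,dr=\ln g(L/2)\le\ln(3q).$$
So for some $r\in[0,L/2]$,
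$$|\partial(s,r)|\le\frac{2\ln(3q)}L\,g(r)\le\frac{6\ln(3q)}L\,w(N(s,r)).$$
Apply Lemma 5.2 with $N'=N$, and then the induction hypothesis to $N\setminus N(s,r)$. $\square$

The following lemma is what avoids a logarithmic loss for a single basis. It says that deleting a shortest pair of opposite paths changes $\tau$ little, however long the paths are.

**Lemma 5.4.** *Suppose $\ell=\ell(N)<\infty$. Take paths in $D(N)$ from a vertex $a$ to $\bar a$ and from $\bar a$ to $a$, each of length at most $\ell$. Let $K$ be the set of edges of $N$ that meet them. Then*
$$\tau(N)-\tau(N\setminus K)\le22\sqrt q.$$

*Proof.* The left side is at most $|K|\le w(K)\le2\ell$. We may therefore assume $\ell>8\sqrt q$.

Lay each path along $[0,\ell)$, its vertices $u$ occupying consecutive half-open intervals of length $w(u)$. Mark the vertices whose intervals contain $\ell/4$, $\ell/2$ or $3\ell/4$. At most six vertices are marked in total. The rest of the two paths consists of at most eight subpaths, each of length at most $\ell/4$.

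Call $u$ *far* if $\delta_N(u)\ge\ell$. By the definition of $\ell$, every edge of $N$ has a far end. Consider one of the subpaths $u_1\to\cdots\to u_h$. Let $i$ be the first index for which $u_i$ is far, with $i=h+1$ if there is none.

- If $i\le h$, then $U(u_i,\ell/4)$ contains $u_i,\dots,u_h$.
- If $i>1$, then $\bar u_{i-1}$ is far, and $U(\bar u_{i-1},\ell/4)$ contains $\bar u_{i-1},\dots,\bar u_1$.

We obtain at most sixteen far vertices $s$ whose balls of radius $\ell/4$ together meet every edge of $K$ without a marked end.

For each such $s$, (5) gives a radius $r_s\in[\ell/4,\ell/2)$ with $|\partial(s,r_s)|\le8q/\ell$. Delete from $N$ the edges with a marked end, and then delete the sets $N(s,r_s)$ one after another. All these sets are defined in $D(N)$, and Lemma 5.2 applies to each deletion. What remains is a subset of $N\setminus K$. Hence
$$\tau(N)-\tau(N\setminus K)\le6+128q/\ell\le6+16\sqrt q\le22\sqrt q.\qquad\square$$

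When $\tau>0$, put $\mu=\lceil\tau/(44\sqrt q)\rceil$. Note that $1\le\mu\le\tau$.

**Theorem 5.1.** *Let $\tau>0$. For every probability vector $\pi$ on $M$, there are $\mu$ vertex-disjoint posies $H$, each with*
$$\pi(H\cap M)\le48\ln(3q)/\tau.$$

*Proof.* Take $w(e)=1+\frac q2\pi(e)$, so that $w(M)\le q$. Let $L=12q\ln(3q)/\tau$. Starting from $N=M$, repeatedly delete a set $K$ as in Lemma 5.4.

Before each of the first $\mu$ steps we have
$$\tau(N)\ge\tau-22(\mu-1)\sqrt q>\tau/2.$$
By Lemma 5.3, $\ell(N)\le L$. The step is therefore possible, and $w(K)\le2L$. The two paths give a posy $H$ with $H\cap M\subseteq K$, and
$$\pi(K)\le2w(K)/q\le48\ln(3q)/\tau.$$
The sets $K$ are disjoint, so the posies are vertex-disjoint. $\square$

We now repeat this construction with exponential reweighting, a standard device for packing problems; see [18].

**Theorem 5.2.** *Let $\tau>0$, and let $T\ge1$ be an integer with $\theta=T\mu/\tau\le1$. There are $T$ families, each consisting of $\mu$ vertex-disjoint posies, such that every edge of $M$ lies in at most*
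$$\Lambda=\frac{193\ln(3q)}{1+\ln(1/\theta)}$$
*of the $T\mu$ posies, counted with multiplicity.*

*Proof.* Let $\beta=\lceil3/\theta\rceil\le4/\theta$. We choose the families one at a time. Let $\lambda(e)$ be the number of posies chosen so far that contain $e$, and let $\Phi=\sum_{e\in M}\beta^{\lambda(e)}$. The next family is given by Theorem 5.1 with $\pi(e)=\beta^{\lambda(e)}/\Phi$.

Since its posies are disjoint, this family multiplies $\Phi$ by at most $1+48\beta\mu\ln(3q)/\tau$. Initially $\Phi\le q$, so at the end
$$\Phi\le q\exp\big(48\beta\theta\ln(3q)\big)\le(3q)^{193}.$$
The result follows from $\beta^{\lambda(e)}\le\Phi$ and $\ln\beta\ge1+\ln(1/\theta)$. $\square$

## 6. Optimizing over the intersection of $t$ corner relaxations

It remains to turn a family of posies into optimal bases. The cycles of $F_0$ may cross the posies, whereas the cycles of a basis are disjoint. We first move these cycles.

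**Lemma 6.1.** *Let $\mathcal H$ be a family of vertex-disjoint posies. There is a factor $F$ such that, for each $H\in\mathcal H$, either $H$ contains a cycle of $F$, or all edges of $H\cap M$ are isolated edges of $F$.*

*Proof.* We maintain a factor $F$ with $d$ cycles, some of them declared *settled*, and a maximum matching $N$ of $F$. The invariant is that each $H\in\mathcal H$ either contains a settled cycle or is *free*. Here free means that $H$ avoids all settled cycles and $H\cap M\subseteq N$. Initially $F=F_0$, $N=M$, and no cycle is settled.

Take an unsettled cycle $C$, and let $r$ be its vertex missed by $N$. No free posy contains $r$. If $C$ meets no free posy, declare it settled.

Otherwise, follow $C$ from $r$ to the first vertex $b$ that lies in a free posy $H$. The last edge traversed is not in $N$, because $b\bar b\in N$ and $\bar b\in V(H)$. By Lemma 5.1(ii), $H$ contains a flower at $\bar b$, and its path starts with $b\bar b$. Appending this path gives an $N$-alternating path $R$ starting at $r$. It contains all vertices of the flower's cycle $C'$. Since $k(F)=d$ is minimum, Lemma 4.2 shows that $R$ meets no cycle of $F$ other than $C$.

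Switch $N$ along the part of $R$ from $r$ to the base of $C'$, which has even length. The new matching covers $r$, misses that base, and matches the other vertices of $C'$ along $C'$. It is unchanged on the cycles of $F$ other than $C$. These cycles, the cycle $C'$, and the matching edges not on any of them form a new factor with $d$ cycles. Declare $C'$ settled.

Now $H$ contains a settled cycle. The other free posies avoid $R$, so they remain free. All previously settled cycles are retained, so the invariant holds. After $d$ steps every cycle is settled, and $F$ is as required. $\square$

**Lemma 6.2.** *Let $\mathcal H$ be a family of vertex-disjoint posies.*

*(i) For some $B\in\mathcal B^*$, the graph $G_B$ contains an odd cycle of every $H\in\mathcal H$.*

*(ii) We have $z_{\rm LP}-\hat z_2\ge|\mathcal H|/5$.*

*(iii) There are six bases in $\mathcal B^*$ whose graphs each contain $F_0$ and together contain every edge of every $H\in\mathcal H$.*

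*Proof.* Take $F$ from Lemma 6.1, and again call the posies of the second kind free. Add to $F$ the first flower of each free posy. Each added flower is a component of the resulting graph, so Lemma 3.1(ii) gives a basis $B$ satisfying (i).

The second flowers give a basis $B'$ in the same way. Let $x\in\operatorname{corner}(B)\cap\operatorname{corner}(B')$, and apply (1) with $F$. All terms of the sum are nonnegative. By Lemma 5.1(iii), the matching edges of each free posy contribute at least $1/5$. Every other posy contains a cycle of $F$, which contributes at least $1/2$. This proves (ii).

For (iii), number the isolated edges of $F_0$ as $e_1,e_2,\dots$. Assign each posy edge outside $F_0$ to the last $e_i$ that it meets, which is possible by (2). By Lemma 5.1(i) and disjointness, each $e_i$ receives at most six edges. Give these edges distinct colors from $\{1,\dots,6\}$.

The union of $F_0$ and one color class can be built from the cycles of $F_0$ by adding $e_1,e_2,\dots$ in order, each joined to the earlier part by at most one edge. This creates no new cycle and merges no earlier components. Lemma 3.1(ii) therefore applies to each of the six unions. $\square$

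*Proof of Theorem 2.1.* We may assume $\Delta>0$. Observe that $\psi(t,q)\le\min\{1,t/\sqrt q\}$.

If $d\ge\Delta$, take $B\in\mathcal B^*$ with $F_0\subseteq G_B$. By Lemma 4.1, its corner relaxation alone lowers the bound by $d/2\ge\Delta/2$, which suffices. So assume $d<\Delta$. Then $\tau>\Delta/2$ by (3).

For statement 2 with $2\le t\le6$, Theorem 5.1 and Lemma 6.2(ii) give
$$z_{\rm LP}-\hat z_t\ge\frac\mu5\ge\frac{\Delta}{440\sqrt q}\ge\frac{\psi(t,q)\,\Delta}{2640}.$$

For statement 1, put $t'=t$. For statement 2 with $t\ge7$, put $t'=\lfloor t/7\rfloor$. In both cases $t'\ge t/14$. Apply Theorem 5.2 with $T=\min\{t',\lfloor\tau/\mu\rfloor\}$. Then
$$\theta=\frac{T\mu}{\tau}\ge\min\Big\{\frac{t'}{44\sqrt q},\frac12\Big\}\ge\frac1{616}\min\Big\{1,\frac t{\sqrt q}\Big\}.\tag{6}$$

For each of the $T$ families, take the basis of Lemma 6.2(i). For statement 2, take also the six bases of Lemma 6.2(iii). At most $t$ bases are used.

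Let $x$ belong to all their corner relaxations and, for statement 1, to $LP(G)$. In either case $y\ge0$ on $F_0$ and on all the posies, and $x$ satisfies an odd cycle inequality in each posy. Summing Lemma 5.1(iii) over the posies gives $\Lambda\,y(M)\ge T\mu/5$. By (1), applied with $F_0\supseteq M$,
$$z_{\rm LP}-\mathbf 1^Tx\ \ge\ \frac{y(M)}2\ \ge\ \frac{T\mu}{10\Lambda}\ =\ \frac{\tau\,\varphi(\theta)}{1930\ln(3q)}.$$
The function $\varphi$ is increasing on $(0,1]$, and $\varphi(\sigma/616)\ge\varphi(\sigma)/616$. With (6) and $\tau>\Delta/2$, this proves both statements for $c=10^{-7}$.

The construction uses linear programming, linear algebra, augmenting paths and shortest paths. Since $T\le q$ and $\beta\le4q$, all weights have polynomial encoding length. The only quantity that we cannot compute directly is $\tau$. We try each of the values $1,\dots,|M|$ in its place, abandoning a trial if the greedy procedure runs out of posies. Each resulting set of bases, and a single basis containing $F_0$, can be evaluated by a linear program using Theorem 3.1. We return the best. $\square$

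We next consider the clique partitions of [4].

*Proof of Theorem 2.4.* Refine the partition into cliques of sizes 3, 4 and 5. For $j=1,\dots,4$, form $J_j$ by taking:

- in a clique of size 3, its triangle;
- in a clique of size 4, its $j$-th triangle and one edge to the fourth vertex;
- in a clique on five vertices, labeled $1,\dots,5$, the $j$-th of the triangles $123$, $124$, $125$, $345$, and the edge on the other two vertices.

Each $J_j$ satisfies the hypotheses of Lemma 3.1(ii). On the intersection of the four resulting corner relaxations, $x$ sums to at most 1 on every listed triangle. Add these inequalities with multiplier 1 in cliques of size 3, multipliers $\frac13$ in cliques of size 4, and multipliers $\frac13,\frac13,\frac13,\frac23$ in cliques of size 5. This gives $x(Q)\le q/3$, so $\hat z_4\le p+q/3$ by (1). Equality holds because $z_{\rm int}=p+q/3$ by [4, Theorem 2.3].

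In $K_4$, the graphs of three bases contain at most three triangles, and these have a common vertex. Give that vertex the value 0 and the others $\frac12$. By Theorem 3.1, $z_3\ge3/2>4/3$. $\square$

## 7. Limits on strengthening the LP relaxation with corner polyhedra

Our first example is a version of the twisted grids known to have no two disjoint odd cycles; see [19] and [5].

**Theorem 7.1.** *For every even $h\ge2$, there is a graph with $h^2$ vertices such that $\Delta\ge z_{\rm LP}-z_{\rm int}\ge h/8$, while intersecting $LP(G)$ with the corner relaxations of any $t$ bases, optimal or not, lowers the bound by at most $t/2$.*

*Proof.* Take the $h\times h$ grid, with vertex $(i,j)$ in row $i$ and column $j$. For each $i$, add a *twisted* edge from $(i,h)$ to $(h+1-i,1)$.

Put $f_e=3/8$ on the horizontal and twisted edges with ends in rows $1$ and $h$, and $f_e=1/4$ on all other edges. These weights sum to 1 at each vertex. Hence $z_{\rm LP}=h^2/2$ and
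$$z_{\rm LP}-\mathbf 1^Tx=\sum_{e\in E}f_ey_e.\tag{7}$$

For $1\le i\le h/2$, follow row $i$ from $(i,i)$ to $(i,h)$, take the twisted edge, follow row $h+1-i$ to column $i$, and return along that column. This cycle has odd length $2h+1-2i$. The $h/2$ cycles obtained are edge-disjoint. By (7) and Theorem 3.1, $z_{\rm LP}-z_{\rm int}\ge h/8$.

The graph embeds in a Möbius band, with exactly the twisted edges crossing the seam. Grid edges change the parity of $i+j$, and twisted edges preserve it. Every cycle thus has an even number of grid edges. An odd cycle therefore crosses the seam an odd number of times, and is one-sided. Any two one-sided simple closed curves in a Möbius band intersect. Consequently each $G_B$ has at most one cycle.

Given $t$ bases, choose a vertex on each of their cycles. Give these vertices the value 0 and all others $\frac12$. By Theorem 3.1, this point of $LP(G)$ lies in all $t$ corner relaxations. Its value is at least $z_{\rm LP}-t/2$. $\square$

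On these graphs, at least $\sqrt n/8$ bases are needed to obtain even half of the improvement given by the split closure. The second example comes from the deletion argument of Erdős [20].

**Theorem 7.2.** *For all sufficiently large $n$, there is a graph with at most $n$ vertices such that $\Delta>0$ and $z_{\rm LP}-z_{\rm int}\le12\Delta/\ln n$.*

*Proof.* Let $g=(\ln n)/6$, and take a random graph on $2n$ vertices with edge probability $100/n$. For large $n$, the probability that it has a stable set of size $\lceil n/4\rceil$ is at most $2^{2n}\exp(-3n)=o(1)$. The expected number of cycles of length at most $g$ is at most $200^g=o(n)$.

We can therefore choose an outcome and delete $n$ vertices to obtain a graph with girth greater than $g$ and stability number at most $n/4$. Remove its isolated vertices and call the result $G$. Then $\alpha(G)\le|V|/4\le z_{\rm LP}/2$, so $\Delta\ge z_{\rm LP}/2>0$.

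Every cycle $C$ satisfies $x^*(V(C))\le|C|/2$ and $|C|>g$. Thus $(1-1/g)x^*$ lies in $LP(G)$ and satisfies all odd cycle inequalities. By Theorem 3.1,
$$z_{\rm LP}-z_{\rm int}\le z_{\rm LP}/g\le12\Delta/\ln n.\qquad\square$$

*Proof of Theorem 2.2.* Since $\psi(t,q)$ is nonincreasing in $q$, Theorem 2.1 gives the lower bounds. For the split closure, take $t\ge\sqrt n$ and use $z_{\rm int}\le z_t$.

For the upper bounds, apply Theorem 7.1 with the largest even $h\le\sqrt n$, which satisfies $h\ge\sqrt n/2$. The fraction of the gap closed by $t$ bases is then at most $4t/h\le8t/\sqrt n$. Theorem 7.2 gives the bound $12/\ln n$ for the split closure. As $z_{\rm int}\le z_t\le\hat z_t$, both bounds apply to $z_t$ and to $\hat z_t$. $\square$
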